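# Resonance in Byzantine-Robust Distributed Learning: The Exact Error Floor of Single, Double and Stacked Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Worker momentum reduces the noise in which Byzantine workers hide. It also adds lag, which an oscillating attack can exploit. We determine the cost of this lag exactly. For any number of stacked momenta, any momentum coefficient and any step size $\gamma\le1/L$, the worst-case error floor with exact gradients on smooth non-convex problems is $\Gamma^2\kappa\zeta^2$. Here $\kappa\zeta^2$ is the usual heterogeneity floor and $\Gamma$ is the peak gain of the method on one quadratic. For an arbitrary averaging kernel, the absence of amplification is decided by the mean and variance of the kernel alone. Two consequences concern the recent methods Byz-DM21 and Byz-VR-DM21. First, although double momentum halves the variance, optimally tuned single and double momentum have asymptotically the same worst-case noise floor, and deeper stacks are worse. Second, the $\mathcal O(\varepsilon^{-3})$ guarantee stated for Byz-VR-DM21 does not hold: every constant tuning needs $\Omega(\varepsilon^{-4})$ iterations.

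## 1 Introduction

Distributed training must often tolerate Byzantine workers, which may send arbitrary messages. The standard defence has honest workers average their gradients over time and has the server combine these averages with a robust rule (Karimireddy et al., 2021, 2022; Allouah et al., 2023). With robustness coefficient $\kappa$ and heterogeneity $\zeta^2$, the squared gradient norm then falls to $\mathcal O(\kappa\zeta^2)$.

Liu et al. (2026) added compressed communication to this scheme in Byz-EF21-SGDM. Li, Liu and Yi (2026) then proposed Byz-DM21, which applies momentum twice, and showed that the second pass roughly halves the variance. Their variant Byz-VR-DM21 replaces the first pass by a variance-reduced estimator.

That variance calculation treats the gradients as a given input. During training the filter sits in a feedback loop, and an attacker can choose the frequency at which to drive it. This raises a question:

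*By how much can Byzantine workers amplify the aggregation error through the lag of momentum, and does a second momentum still pay once this is counted?*

Existing analyses keep the lag small and bound the error up to constants, so they cannot settle a factor of two. Our contributions are the following.

- **The exact floor.** For stacked momentum of every depth, a quadratic is the worst case among all smooth non-convex objectives (Theorem 3.1). The upper bound extends to finite time, noise and compression (Theorem 3.2).
- **A sharp threshold.** A kernel with mean $m$ and variance $V$ has floor exactly $\kappa\zeta^2$ if and only if $\gamma L(2m+1)+\gamma^2L^2V\le1$ (Theorem 3.4).
- **A tie.** At a common small step size, the best noise floors of single and double momentum coincide (Theorem 3.6).
- **Limits of variance reduction.** The floor of Byz-VR-DM21 is unbounded over its published parameter range, and no constant tuning gives a rate better than $\varepsilon^{-4}$ (Section 4).

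**Table 1.** Heterogeneity floors for step size $\gamma$ and momentum coefficient $\eta$.

| Work | Depth | Parameters | Floor |
|---|---|---|---|
| Allouah et al. (2023) | 1 | $\eta\asymp\gamma L$ | $\mathcal O(\kappa\zeta^2)$ |
| Ruan et al. (2026) | 1 | $\eta=32\gamma L$ | $\Theta(\kappa\zeta^2)$ |
| Li et al. (2026) | 2 | $\eta\gtrsim\sqrt{1+\kappa}\,\gamma\widetilde L$ | $\le32\kappa\zeta^2$ |
| This work | any $k$ | all $\eta$, all $\gamma\le1/L$ | $=\Gamma^2\kappa\zeta^2$ |
| This work | any $k$ | $\eta\ge(k+\sqrt{k^2+k})\gamma L$ | $=\kappa\zeta^2$ |

## 2 Preliminaries

There are $n$ workers, of which $B<n/2$ are Byzantine and omniscient. The honest set $\mathcal G$ has size $G=n-B$, and the objective is $f=\frac1G\sum_{i\in\mathcal G}f_i$. The following assumptions hold throughout.

**Assumption 2.1 (Smoothness).** The function $f$ is $L$-smooth, each $f_i$ is $L_i$-smooth, and $\Delta=f(x^0)-\inf f<\infty$. We write $\widetilde L^2=\frac1G\sum_{i\in\mathcal G}L_i^2$.

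**Assumption 2.2 (Heterogeneity).** For all $x$, $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 2.3 (Noise).** Given the past, the honest noises $\nabla f_i(x^t,\xi_i^t)-\nabla f_i(x^t)$ are independent, have mean zero, and have second moment at most $\sigma^2$.

**Definition 2.4 (Robust rule).** For inputs $w_1,\dots,w_n$ and $J\subseteq[n]$, let $\bar w_J$ be their mean over $J$ and $s_J^2=\frac1{|J|}\sum_{i\in J}\|w_i-\bar w_J\|^2$. A rule $F$ is $(B,\kappa)$-robust if $\|F(w)-\bar w_J\|\le\sqrt\kappa\,s_J$ whenever $|J|=G$.

Such a rule can exist only if $\kappa\ge B/(n-2B)$ (Allouah et al., 2023).

**Definition 2.5 (Compressor).** A map $\mathcal C$ is $\alpha$-contractive if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

A *kernel* is a probability distribution $(h_s)_{s\ge0}$ with mean $m$ and finite variance $V$. With $h_{-1}=0$, put
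$$H(z)=\sum_sh_sz^{-s},\qquad \nu=\sum_sh_s^2,\qquad \nu'=\sum_s(h_s-h_{s-1})^2 .$$

> **Algorithm 1.** For $t=0,1,\dots$:
> 1. Honest worker $i$ forms $u_i^t=\sum_sh_s\nabla f_i\big(x^{(t-s)_+},\xi_i^{(t-s)_+}\big)$.
> 2. It sets $g_i^0=u_i^0$, or $g_i^t=g_i^{t-1}+\mathcal C(u_i^t-g_i^{t-1})$ for $t\ge1$, and sends the increment.
> 3. The server sets $g^t=F(g_1^t,\dots,g_n^t)$ and $x^{t+1}=x^t-\gamma g^t$.

*Momentum of depth $k$* is a cascade of $k$ exponential averages with coefficient $\eta\in(0,1]$, all initialized at the first gradient. With $\beta=1-\eta$,
$$H(z)=\Big(\frac{\eta}{1-\beta/z}\Big)^k,\qquad m=\frac{k\beta}\eta,\qquad V=\frac{k\beta}{\eta^2}.$$
Depth 1 is Byz-EF21-SGDM and depth 2 is Byz-DM21.

The output is a uniformly random iterate, so its error is $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2$. We define $\mathrm{Floor}$ as the supremum of $\limsup_T\mathcal E_T$, without compression, over all dimensions, admissible problems, $(B,\kappa)$-robust rules and attacks. Statements about $\mathrm{Floor}$ assume $B\ge1$ and $\kappa>B/(n-2B)$.

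## 3 Resonance under Byzantine Attacks

### 3.1 The Resonance Gain

Set
$$a=\gamma L,\qquad D(z)=z-1+aH(z).$$
On the quadratic $\frac L2\|x\|^2$, aggregation errors reach the gradient through the transfer function $-a/D$. Call stacked momentum *stable* if $D$ has no zero in $|z|\ge1$, and define
$$\Gamma=\max_{|z|=1}\frac{a}{|D(z)|}\ \text{ if it is stable},\qquad\Gamma=\infty\ \text{ otherwise}.$$
Since $D(1)=a$, we always have $\Gamma\ge1$. For $a\le1$, Jury's test shows that depth 1 is always stable and that depth 2 is stable exactly when $a<\beta^{-2}-1$.

### 3.2 The Exact Floor for General Non-Convex Problems

The results of this subsection are proved in Appendices C and D.

**Theorem 3.1.** Consider momentum of any depth with $\eta\in(0,1]$ and $\gamma L\le1$, and let $\zeta+\sigma>0$. Then
$$\Gamma^2\kappa\Big(\zeta^2+\big(1-\tfrac1G\big)\nu\sigma^2\Big)\le\mathrm{Floor}\le\Gamma^2\Big(\sqrt\kappa\,\zeta+\big(\sqrt\kappa+G^{-1/2}\big)\sqrt\nu\,\sigma\Big)^2 .$$
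In particular, $\mathrm{Floor}=\Gamma^2\kappa\zeta^2$ when $\sigma=0$.

Some restriction on the step size is needed. The heavy-ball example of Lessard et al. (2016) corresponds to $k=1$, $\eta=5/9$ and $a=5$. It is stable in our sense, yet has a limit cycle on a non-quadratic function.

**Theorem 3.2.** Consider stable stacked momentum with $\gamma L\le1$, any $(B,\kappa)$-robust rule and an $\alpha$-contractive compressor. Put
$$\chi=\frac{\sqrt{(1+\kappa)(1-\alpha)}}{1-\sqrt{1-\alpha}},\qquad I=2\sqrt{\Delta/\gamma}+\sqrt{2mL\Delta},$$
$$R_T=\sqrt\kappa\,\zeta+\big(\sqrt\kappa+G^{-1/2}\big)\sigma\sqrt{\nu+\tfrac{m+1}T}+\chi\sigma\sqrt{\nu'+\tfrac\nu T}.$$
If $2\Gamma\chi\gamma\widetilde L<1$, then for every $T$,
$$\sqrt{\mathcal E_T}\le\frac{\Gamma}{1-2\Gamma\chi\gamma\widetilde L}\Big(R_T+\frac I{\sqrt T}\Big).$$

The lower bound in Theorem 3.1 uses a worst-case rule. The factor $\Gamma^2$ also appears for the median, the trimmed mean, and their compositions with nearest-neighbor mixing.

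**Proposition 3.3.** Let $B\ge1$, and let $F$ be any translation-equivariant $(B,\kappa)$-robust rule on $\mathbb R$. For stable stacked momentum with $\sigma=0$, the floor of this fixed rule is at least $\frac{B^2}{4n^2}\Gamma^2\zeta^2$.

We next identify when there is no amplification. This result holds for every kernel.

**Theorem 3.4.** Let $\sigma=0$ and $\zeta>0$. For any kernel and any $\gamma>0$, we have $\mathrm{Floor}=\kappa\zeta^2$ if and only if
$$a(2m+1)+a^2V\le1. \tag{1}$$
Under (1) and without compression, $\mathcal E_T\le\frac{2\Delta}{\gamma T}+\kappa\zeta^2$ for every $T$.

Thus (1) is exactly the range in which momentum keeps the guarantee of plain gradient descent, constants included. For depth $k$, the left side of (1) is at most $2k(a/\eta)+k(a/\eta)^2$. Hence $\eta\ge(k+\sqrt{k^2+k})\,\gamma L$ implies $\Gamma=1$, and this constant is sharp as $\gamma\to0$.

**Corollary 3.5.** Let $\bar\kappa=\kappa+1/G$ and $\sigma>0$, and let $\varepsilon\to0$ with the problem parameters fixed. With $\eta\asymp\varepsilon^2/(\bar\kappa\sigma^2)$ and $\gamma=\eta/(5L)$, compressed Byz-DM21 attains $\sqrt{\mathcal E_T}\le\sqrt\kappa\,\zeta+\varepsilon$ after
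$$T=\mathcal O\big(\bar\kappa\sigma^2(L\Delta+\bar\kappa\sigma^2)\,\varepsilon^{-4}\big)$$
iterations.

Compared with Li et al. (2026), the floor constant falls from 32 to 1. The leading factor $(1+\kappa)^{3/2}$ becomes $\kappa+1/G$, the order known for single momentum.

### 3.3 Comparison of Depths

Let $\zeta=0$, so that attackers can hide only in the noise. Since $\kappa G>B$, Theorem 3.1 gives
$$\mathrm{Floor}=\big(1+\mathcal O(B^{-1/2})\big)\,\kappa\sigma^2\,\Gamma^2\nu .$$
A smaller $\eta$ lowers the variance $\nu$ but eventually raises $\Gamma$. We compare depths at a common step size, each with its best coefficient, through
$$c_k=\liminf_{a\downarrow0}\ \inf_{\eta\in(0,1]}\frac{\Gamma^2\nu}{a}.$$
Let $n_k=\binom{2k-2}{k-1}2^{1-2k}$, which is the limit of $\nu/\eta$ as $\eta\to0$. The values $n_1=\frac12$ and $n_2=\frac14$ express the halving of the variance.

**Theorem 3.6.** We have $c_1=c_2=1$. These values are attained in the limit by $\eta=\frac32a$ and $\eta=(\frac74+\sqrt3)a$ respectively. For $k\ge3$, $c_k\ge\frac95kn_k>1$, and this bound grows like $\sqrt k$.

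For small steps and many Byzantine workers, single and double momentum therefore have the same best floor, $(1+o(1))\kappa\sigma^2\gamma L$. The proof is in Appendix E.

## 4 Consequences for Variance Reduction

Byz-VR-DM21 replaces step 1 of Algorithm 1 by the STORM estimator (Cutkosky and Orabona, 2019), followed by momentum with the same coefficient:
$$v_i^{t}=\nabla f_i(x^{t},\xi_i^{t})+\beta\big(v_i^{t-1}-\nabla f_i(x^{t-1},\xi_i^{t})\big),\qquad u_i^{t}=\beta u_i^{t-1}+\eta v_i^{t}.$$
The initial value $u_i^0=v_i^0$ is a minibatch gradient at $x^0$.

When all sample functions are $L$-smooth and $\eta$ is small, Theorem 4.1 of Li et al. (2026) allows $\gamma=\sqrt\eta/(20L\sqrt{8\kappa+1})$. It asserts a heterogeneity floor of $32\kappa\zeta^2$ and is the basis of their $\mathcal O(\varepsilon^{-3})$ complexity. Both conclusions fail, as we prove in Appendix F.

**Corollary 4.1.** For $\sigma=0$ and $\gamma L\le1$, Byz-VR-DM21 has $\mathrm{Floor}\ge(\gamma L/\eta)^2\kappa\zeta^2$, already on quadratics with $L_i=L$. At the step size above, this equals $\kappa\zeta^2/(400(8\kappa+1)\eta)$, which is unbounded as $\eta\to0$.

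**Theorem 4.2.** Take $B=0$, mean aggregation and no compression. Let $f_i(x,\xi)=\frac L2x^2+\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma,\Delta>0$. There is $T_0=T_0(L,\Delta,\sigma,G)$ such that, for all $T\ge T_0$, all $\gamma>0$, all $\eta\in(0,1]$ and every initial batch size, Byz-VR-DM21 satisfies
$$\mathcal E_T\ge\frac1{216}\sqrt{\frac{L\Delta\sigma^2}{GT}}.$$
Hence $\mathcal E_T\le\varepsilon^2$ requires $T=\Omega(\varepsilon^{-4})$.

**Remark 4.3.** The gap in the published proof is the claim that its coefficient $A$ is nonnegative. The bracket defining $A$ contains the term $-16\gamma^2\widetilde L^2(8\kappa+1)/\eta^2$, which a condition of the form $\gamma\lesssim\sqrt\eta/L$ does not control.

## 5 Numerical Illustration

The following values are evaluated from the formulas above. The first three rows use $\eta=0.1$, the coefficient in the experiments of Li et al. (2026).

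| | Depth 1 | Depth 2 |
|---|---|---|
| Variance factor $\nu$ | 0.0526 | 0.0264 |
| Largest $\gamma L$ without amplification | 0.0436 | 0.0242 |
| Values $\gamma L\le1$ with infinite floor | none | $\gamma L\ge19/81$ |
| Least $\nu/a$ subject to (1), as $a\to0$ | 1.207 | 1.112 |

The last row is $n_k(k+\sqrt{k^2+k})$, which exceeds 1.21 for every $k\ge3$. So if no amplification is tolerated, depth 2 is the best stack, with about 8% less variance than depth 1.

## 6 Conclusion

The worst-case Byzantine error of stacked momentum on smooth non-convex problems can be read off one quadratic. This gives a sharp tuning rule and measures what a second momentum buys. The results concern constant parameters, and exactness refers to the worst $(B,\kappa)$-robust rule. We do not determine the exact constant for a particular rule or the sharp dependence on compression. Stacks with unequal coefficients are covered only by Theorem 3.4.

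## Appendix A. Related Work

**Byzantine error floors.** Shi et al. (2025) and Ruan et al. (2026) prove lower bounds of order $\kappa\zeta^2$ by choosing an unfavorable robust rule, and we use the same worst-case convention. Their bounds do not grow with the lag. Özfatura et al. (2022) design an attack on centered clipping with momentum, and Dorfman et al. (2024) defeat momentum by switching the Byzantine identities. Our attacks keep the identities fixed.

**Momentum and error feedback.** Step 2 of Algorithm 1 and its contraction argument come from EF21 (Richtárik et al., 2021). Its combination with single and double momentum is due to Fatkhullin et al. (2023).

**Frequency-domain analysis.** Combining quadratic inequalities by multipliers and Parseval's identity is the method of integral quadratic constraints (Megretski and Rantzer, 1997; Lessard et al., 2016). Gürbüzbalaban (2023) computes the worst-case error gain of two-step momentum methods on quadratics and bounds it for strongly convex functions. Lee and Lee (2026) study the linear stability of two-pole momentum. Behavior on quadratics does not in general transfer to other functions (Goujaud et al., 2023). The main new step here is a pair of multipliers that loses nothing, at every depth and without convexity.

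## Appendix B. Useful Facts

For any kernel, $H(e^{i\omega})=1-im\omega-\frac12(V+m^2)\omega^2+o(\omega^2)$. Therefore
$$|D(e^{i\omega})|^2=a^2+\big(1-a(2m+1)-a^2V\big)\omega^2+o(\omega^2). \tag{2}$$

Now consider depth $k$ with $0<\eta<1$. For $z=e^{i\omega}$ and $\omega\in[0,\pi]$, write
$$y=|z-1|^2,\qquad\frac{1-\beta/z}\eta=\rho e^{i\phi},\qquad\psi=\phi+\omega,\qquad\vartheta=k\phi+\frac\omega2,\qquad b=\frac\beta{\eta\rho},$$
with $0\le\phi<\pi/2$. Primes denote derivatives in $\omega$. From $z-\beta=\eta\rho e^{i\psi}$ we get
$$\rho^2=1+\frac{\beta y}{\eta^2},\qquad\sin\psi=\frac{\sin\omega}{\eta\rho},\qquad\sin\phi=\beta\sin\psi,\qquad\rho\cos\phi\ge1, \tag{3}$$
$$\frac{\rho'}\rho=b\sin\psi,\qquad\phi'=b\cos\psi,\qquad\psi'=\frac{\cos\phi}{\eta\rho}=\frac12+\frac{1-\beta^2}{2\eta^2\rho^2}, \tag{4}$$
$$D=e^{i\omega/2}\big(i\sqrt y+a\rho^{-k}e^{-i\vartheta}\big). \tag{5}$$

By (4), $\vartheta$ is strictly concave, with $\vartheta(0)=0$, $\vartheta(\pi)=\pi/2$ and $\vartheta'(\pi)=\frac12-\frac{k\beta}{1+\beta}$. Hence $\{\vartheta<\pi/2\}=[0,\omega_c)$ for some $\omega_c\in(0,\pi]$. For $a\le1$, let $\omega_a\in(0,\pi)$ be the unique solution of $\sqrt y\rho^k=a$.

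**Lemma B.1 (Nyquist criterion).** For $a\le1$, the method is stable if and only if $\omega_a<\omega_c$.

*Proof.* The rational function $D$ has $k+1$ zeros and a pole of order $k$ at $\beta$. By the argument principle and conjugate symmetry, stability means that $D\ne0$ on the circle and that $\arg D$ increases by $\pi$ over $[0,\pi]$.

The ratio $\Lambda=aH/(z-1)$ has modulus above 1 before $\omega_a$ and below 1 after it. At $\omega_a$ it equals $e^{-i\Theta}$, where $\Theta=\vartheta(\omega_a)+\pi/2$. If $\Theta$ is an odd multiple of $\pi$, then $D$ vanishes there.

Otherwise write $\Theta=\Theta_0+2\pi N$ with $|\Theta_0|<\pi$. Use $D=aH(1+1/\Lambda)$ before $\omega_a$ and $D=(z-1)(1+\Lambda)$ after it. The total increase is
$$\big(-k\phi(\omega_a)+\tfrac{\Theta_0}2\big)+\big(\tfrac{\pi-\omega_a}2+\tfrac{\Theta_0}2\big)=\pi-2\pi N.$$
Finally, $N=0$ exactly when $\vartheta(\omega_a)<\pi/2$. ∎

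## Appendix C. Proofs of the Upper Bounds

### C.1 Supporting Lemmas

On $(0,\pi)$, define
$$A=-\frac{d|H|^2}{dy}=\frac{k\beta}{\eta^2\rho^{2k+2}},\qquad S=\frac{2(\operatorname{Re}H)'}{(|H|^2)'}=\rho^k\,\frac{\sin(\psi+k\phi)}{\sin\psi},$$
where the last formula follows from (4). The function $A$ is positive and decreasing. Let $\omega_\pi$ be the first frequency at which $k\phi=\pi$, or $\pi$ if there is none. Then $\omega_\pi\ge\omega_c$.

**Lemma C.1 (Monotonicity).** The function $S$ is nonincreasing on $(0,\omega_\pi)$, and $S\ge1$ on $(0,\omega_c)$.

*Proof.* Differentiate $S=\rho^k(\cos k\phi+\sin k\phi\cot\psi)$, using (4) and $\psi'=b\sin\psi\cot\phi$. This gives
$$S'=\frac{b\rho^k\sin k\phi}{\sin\psi}\,(k\cot k\phi-\cot\phi).$$
Since $x\cot x$ decreases on $(0,\pi)$, we have $S'\le0$ on $(0,\omega_\pi)$. For $k=1$, $S\equiv1+\beta$. For $k\ge2$ it remains to check the endpoint $\omega_c$.

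*Case $\omega_c<\pi$.* Then $\vartheta'(\pi)\le0$, so $2k\beta>1$. At $\omega_c$,
$$\sin(\psi+k\phi)=\cos(\phi+\omega/2)=\cos(\omega/2)/\rho,$$
so $S=\eta\rho^k/\sqrt y$. Put $x=\beta y/\eta^2$. Since $(1+x)^k\ge(1+kx/2)^2\ge2kx$, we obtain $S^2=\beta(1+x)^k/x\ge2k\beta>1$.

*Case $\omega_c=\pi$.* Then $\vartheta'(\pi)\ge0$, so $k\beta\le k/(2k-1)\le2/3$. By (3),
$$S(\pi^-)=\Big(\frac{1+\beta}{1-\beta}\Big)^k(1-k\beta)\ge e^{2k\beta}(1-k\beta)\ge1.$$
The last step holds because $2x+\log(1-x)$ is concave and is nonnegative at $0$ and $2/3$. ∎

**Lemma C.2 (Lossless multipliers).** Suppose that $a\le1$, the method is stable, and (1) fails. There are $\lambda_1\in[0,a]$ and $\lambda_2\in[0,1]$ such that, for all $|z|=1$ and $p,g\in\mathbb C$,
$$a^2|g-Hp|^2+\lambda_1\big(2a\operatorname{Re}(p^*g)-a^2|g|^2\big)+\lambda_2\big(y|p|^2-a^2|g|^2\big)\ge\frac{a^2}{\Gamma^2}|p|^2. \tag{6}$$

*Proof.* Since (1) fails and $a\le1$, we have $\eta<1$.

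*Step 1: multipliers attached to a frequency.* For $\omega_0\in(0,\omega_c]\setminus\{\pi\}$, define real numbers $\lambda_1,\theta,\lambda_2$ by
$$aH(e^{i\omega_0})=\lambda_1+\theta(1-e^{i\omega_0}),\qquad\lambda_2=1-\theta-\lambda_1.$$
Evaluating at $\omega_0$,
$$\theta=\frac{a\sin k\phi}{\rho^k\sin\omega_0}>0,\qquad\lambda_1=\frac{a\cos\vartheta}{\rho^k\cos(\omega_0/2)}\in[0,a].$$
Keep these numbers fixed and let $\omega$ vary. For $p=1$, completing the square shows that the left side of (6) equals $\theta\,|ag-(aH-\lambda_1)/\theta|^2+\Psi(\omega)$, where
$$\theta\Psi=\theta\lambda_2y-(\lambda_1+\lambda_2)a^2|H|^2+2a\lambda_1\operatorname{Re}H-\lambda_1^2. \tag{7}$$

For $ag=1-z$, both multiplier terms in (6) vanish and its left side is $|D|^2$. Thus $|D|^2-\Psi$ is nonnegative and vanishes at $\omega_0$. So $\Psi$ and $|D|^2$ have the same value and derivative there. Differentiating (7),
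$$\frac\theta A\,\frac{d\Psi}{dy}=\lambda_2\Big(\frac\theta A+a^2\Big)-a\lambda_1(S-a). \tag{8}$$

*Step 2: choice of frequency.* Let $\omega_0$ minimize $|D|$ on $[0,\omega_c]$. It is not $0$, by (2). It is not $\pi$, because $|D(-1)|=2-aH(-1)>a$.

Suppose that $\omega_0=\omega_c<\pi$. Then $\lambda_1=0$, and $\theta=a/(\sqrt y\rho^k)<1$ by Lemma B.1. So $\lambda_2>0$, and (8) gives $(|D|^2)'(\omega_c)>0$, contradicting minimality.

Hence $\omega_0$ is interior, and (8) vanishes there. Lemma C.1 gives $S(\omega_0)\ge1\ge a$, so $\lambda_2\ge0$. Also $\lambda_2\le1$ by its definition.

*Step 3: $\omega_0$ minimizes $\Psi$ globally.* By Lemma C.1, the right side of (8) is nondecreasing on $(0,\omega_\pi)$. So $\omega_0$ minimizes $\Psi$ on $[0,\omega_\pi]$.

If $\omega_\pi<\pi$, replace $\operatorname{Re}H$ by $-|H|$ in (7). This gives a lower bound on $\theta\Psi$ that is nondecreasing in $\omega$ and exact at $\omega_\pi$. Hence $\Psi\ge\Psi(\omega_\pi)$ on $[\omega_\pi,\pi]$.

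Altogether, $\Psi\ge|D(e^{i\omega_0})|^2\ge a^2/\Gamma^2$. Homogeneity, continuity at $p=0$ and conjugate symmetry give (6). ∎

Write $p^t=\nabla f(x^t)$ and $\bar p^t=\sum_sh_sp^{(t-s)_+}$. For a sequence $X$, let $\|X\|_T^2=\sum_{0\le t<T}\|X^t\|^2$.

**Lemma C.3 (Error gain).** Let $x^{t+1}=x^t-\gamma g^t$ with $g^t=\bar p^t+e^t$, where the errors $e^t$ are arbitrary.

(i) For any kernel satisfying (1), $\|p\|_T^2\le\|e\|_T^2+2\Delta/\gamma$.

(ii) For stable stacked momentum with $a\le1$, $\|p\|_T\le\Gamma(\|e\|_T+I)$.

*Proof.* For $t<T$, smoothness gives
$$2a\langle p^t,g^t\rangle-a^2\|g^t\|^2\le2L\big(f(x^t)-f(x^{t+1})\big).$$
For $t\ge T$, discard $f$ and continue the sequences as on a quadratic:
$$e^t=0,\qquad g^t=\bar p^t,\qquad p^{t+1}=p^t-ag^t.$$
The left side of the smoothness inequality then equals $\|p^t\|^2-\|p^{t+1}\|^2$. Since $\|p^T\|^2\le2L(f(x^T)-\inf f)$, for all $N\ge T$ and $t\ge0$ we have
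$$\sum_{t<N}\big(2a\langle p^t,g^t\rangle-a^2\|g^t\|^2\big)\le2L\Delta,\qquad\|p^{t+1}-p^t\|\le a\|g^t\|. \tag{9}$$

(i) Let $p_{[s]}$ be the delayed sequence $t\mapsto p^{(t-s)_+}$, and let $\tau,\tau'$ be independent with law $h$. By (9), $\|p_{[s]}-p_{[s']}\|_N\le a|s-s'|\,\|g\|_N$. Hence $\|p-\bar p\|_N\le am\|g\|_N$, and
$$\mathbb E\|p_{[\tau]}\|_N^2-\|\bar p\|_N^2=\tfrac12\mathbb E\|p_{[\tau]}-p_{[\tau']}\|_N^2\le a^2V\|g\|_N^2 .$$
Using the first inequality in (9),
$$\|\bar p\|_N^2=\|e\|_T^2+2\sum_{t<N}\langle\bar p^t,g^t\rangle-\|g\|_N^2\le\|e\|_T^2+\frac{2\Delta}\gamma+(a+2am-1)\|g\|_N^2 .$$
Adding these and applying (1) gives $\mathbb E\|p_{[\tau]}\|_N^2\le\|e\|_T^2+2\Delta/\gamma$. The left side is at least $\Pr(\tau\le N-T)\|p\|_T^2$. Let $N\to\infty$.

(ii) If (1) holds, use (i) and $\Gamma\ge1$. Otherwise Lemma C.2 applies. The continued sequence $p$ obeys a linear recurrence with characteristic polynomial $(z-\beta)^kD(z)$, so $p$ and $g$ decay geometrically.

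For $t<0$, put $p^t=(1+a)^tp^0$ and $g^t=0$. Let $\tilde e=g-h*p$, with convolution over $\mathbb Z$. Then $\|\tilde e^t\|\le(1+a)^t\|p^0\|$ for $t<0$, and $\|\tilde e^t-e^t\|\le\Pr(\tau>t)\|p^0\|$ for $t\ge0$. Consequently,
$$\sum_{t\in\mathbb Z}\|\tilde e^t\|^2\le\big(\|e\|_T+\sqrt m\|p^0\|\big)^2+\frac{\|p^0\|^2}{2a},\qquad\sum_{t<0}\|p^{t+1}-p^t\|^2\le\frac a2\|p^0\|^2 .$$
Apply (6) to each coordinate of the Fourier transforms of $p$ and $g$, and integrate. Parseval's identity and (9) give
$$\frac{a^2}{\Gamma^2}\|p\|_T^2\le a^2\big(\|e\|_T+\sqrt m\|p^0\|\big)^2+\frac a2\|p^0\|^2+2L\Delta\lambda_1+\frac a2\lambda_2\|p^0\|^2 .$$
Since $\|p^0\|^2\le2L\Delta$, the last three terms sum to at most $4aL\Delta$. Taking square roots proves (ii). ∎

### C.2 Proof of Theorem 3.2

In this proof, $\|\cdot\|_T^2$ includes an expectation. For families indexed by workers, it also includes an average over $\mathcal G$. All such norms are finite by induction on $t$, and Lemma C.3(ii) holds for them by Minkowski's inequality.

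Decompose
$$g_i^t=\bar p^t+o_i^t+N_i^t+C_i^t,$$
where $o_i^t$ is the filtered heterogeneity, $N_i^t$ is the filtered noise, and $C_i^t=g_i^t-u_i^t$. The $o_i^t$ average to zero and have mean square at most $\zeta^2$, by Jensen's inequality. Robustness gives, for $e^t=g^t-\bar p^t$,
$$\|e\|_T\le\sqrt{\kappa T}\,\zeta+\sqrt\kappa\|N\|_T+\|\bar N\|_T+\sqrt{1+\kappa}\,\|C\|_T .$$
Here $\bar N$ is the honest average, and the mean and spread of $C$ were combined by Cauchy–Schwarz.

If $\epsilon_i^t$ denotes the raw noise, then $N_i^t=\sum_{s<t}h_s\epsilon_i^{t-s}+\Pr(\tau\ge t)\epsilon_i^0$. Let $\delta X^t=X^t-X^{(t-1)_+}$. Orthogonality of the noises gives
$$\max\big\{\|N\|_T^2,\ G\|\bar N\|_T^2\big\}\le\sigma^2(T\nu+m+1),\qquad\|\delta N\|_T^2\le\sigma^2(T\nu'+\nu).$$
Contractivity and smoothness give, respectively,
$$\|C\|_T\le\sqrt{1-\alpha}\,\big(\|C\|_T+\|\delta u\|_T\big),\qquad\|\delta u\|_T\le\gamma\widetilde L\|g\|_T+\|\delta N\|_T,$$
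where $g$ is the server's sequence. Together these yield $\|e\|_T\le\sqrt TR_T+\chi\gamma\widetilde L\|g\|_T$.

Next, $\|\bar p\|_T\le\|p\|_T+\sqrt m\|p^0\|\le\|p\|_T+I$. Lemma C.3(ii) therefore gives $\|g\|_T\le2\Gamma(\|e\|_T+I)$, and so
$$\|e\|_T+I\le\frac{\sqrt TR_T+I}{1-2\Gamma\chi\gamma\widetilde L}.$$
A second application of Lemma C.3(ii) completes the proof. ∎

## Appendix D. Proofs of the Exact Floors

### D.1 Supporting Lemmas

**Lemma D.1 (Steering).** Let $B\ge1$ and $\kappa>B/(n-2B)$. There is a $(B,\kappa)$-robust rule for which the Byzantine workers can force the output $\bar w_{\mathcal G}+\sqrt\kappa\,s_{\mathcal G}\,v$, for any honest inputs and any unit vector $v$.

*Proof.* Let $K$ be the intersection of the balls with centers $\bar w_J$ and radii $\sqrt\kappa\,s_J$, over all $|J|=G$. We first check that $K$ is nonempty.

For scalar inputs and any two such sets, $|J\cap J'|\ge n-2B$. The between-group part of the variance gives
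$$(\bar w_{J\cap J'}-\bar w_J)^2\le\frac B{n-2B}\,s_J^2,$$
and likewise for $J'$. The intervals thus meet pairwise, so they share a point. Applying this to each coordinate gives a point of $K$.

Let $F$ be the projection of the mean of all inputs onto $K$. This rule is robust by construction.

Let every Byzantine worker send $\bar w_{\mathcal G}+rv$, with $r$ large. If $J$ contains $j\ge1$ of them, its center is at distance $jr/G+\mathcal O(1)$ from $\bar w_{\mathcal G}$, and its radius is $\sqrt{\kappa j(G-j)}\,r/G+\mathcal O(1)$. Since $\kappa(G-j)>j$, this ball contains the honest ball for large $r$. Then $K$ is the honest ball, and the projection is the stated point. ∎

**Lemma D.2 (Response of a quadratic).** Run the recursion of Lemma C.3 on $\frac L2|x|^2$ over $\mathbb R$ or $\mathbb C$, from $x^0=0$, with random errors whose means are bounded. Let $\hat p(z)=\sum_t\mathbb E[p^t]z^{-t}$, and define $\hat e$ likewise. If $\mathcal E=\limsup_T\mathcal E_T<\infty$, then $D\hat p=-a\hat e$ on $|z|>1$, and for every $\omega$,
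$$a\limsup_{r\downarrow1}\,(1-1/r)\,|\hat e(re^{i\omega})|\le|D(e^{i\omega})|\sqrt{\mathcal E}.$$

*Proof.* Both series converge on $|z|>1$, and the identity is the transform of $p^{t+1}=p^t-a(\bar p^t+e^t)$. By Cauchy–Schwarz,
$$(1-1/r)^2|\hat p(re^{i\omega})|^2\le(1-1/r)\sum_tr^{-t}\,\mathbb E|p^t|^2.$$
The upper limit of these Abel means is at most the upper limit $\mathcal E$ of the Cesàro means. ∎

### D.2 Proofs of the Results of Section 3.2

**Theorem 3.1.** The upper bound is Theorem 3.2 with $\alpha=1$ and $T\to\infty$.

For the lower bound, write points of $\mathbb R^d$ as $(x,x')\in\mathbb C\times\mathbb R^{d-2}$ and start at zero. Take $f_i=\frac L2|x|^2+\langle o_i,x\rangle$, where the offsets $o_i\in\mathbb C$ have mean zero and mean square $\zeta^2$. Add independent $\mathcal N(0,\frac{\sigma^2}dI_d)$ noise to the gradients.

The honest spread $s_t$ depends only on the offsets and the filtered Gaussian noise. Hence $\sqrt\kappa\,\mathbb Es_t$ converges to some $\epsilon_d>0$. By the law of large numbers and the bounded second moments,
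$$\epsilon_d^2\to\kappa\big(\zeta^2+(1-1/G)\nu\sigma^2\big)\quad\text{as }d\to\infty.$$

Use Lemma D.1 with $v=e^{i\omega t}$ at time $t$. Then $\mathbb Ee^t=\sqrt\kappa\,\mathbb E[s_t]e^{i\omega t}$. So $\hat e(re^{i\omega})>0$ for $r>1$, and $(1-1/r)\hat e(re^{i\omega})\to\epsilon_d$. If $\mathcal E<\infty$, Lemma D.2 shows that $D(re^{i\omega})\ne0$ for all $r>1$, and that
$$|D(e^{i\omega})|^2\,\mathcal E\ge a^2\epsilon_d^2. \tag{10}$$
In the stable case, choose the peak frequency and let $d\to\infty$. In the unstable case, let $\omega$ be the argument of a zero with $|z|\ge1$. This forces $\mathcal E=\infty$. ∎

**Proposition 3.3.** Split the indices into consecutive blocks of size $B$. Let $F_j$ be the output when the first $j$ blocks send $2\zeta$ and all other workers send $0$. Robustness forces $F_0=0$ and $F_{\lfloor n/B\rfloor}=2\zeta$. Hence $F_{j+1}-F_j\ge2\zeta B/n$ for some $j$.

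Make block $j+1$ Byzantine. Give the honest workers before it $o_i=2\zeta$ and those after it $o_i=0$. Let $f_i=\frac L2x^2+(o_i-\bar o)x$, where $\bar o$ is the honest mean, and start at zero. The heterogeneity is at most $\zeta^2$.

At time $t$, all attackers send $\bar p^t-\bar o+2\zeta X_t$, where $X_t$ is Bernoulli with mean $(1+\cos\omega t)/2$. By equivariance,
$$\mathbb Ee^t=\text{const}+\tfrac12(F_{j+1}-F_j)\cos\omega t.$$
For $\omega\in(0,\pi)$, the quantity $(1-1/r)\hat e(re^{i\omega})$ tends to $(F_{j+1}-F_j)/4\ge\zeta B/(2n)$. Apply Lemma D.2 and take the supremum over $\omega$. ∎

**Theorem 3.4.** Without noise or compression, $\|e^t\|^2\le\kappa\zeta^2$. Under (1), Lemma C.3(i) gives the stated bound. Inequality (10) holds for every kernel. With $\omega=0$ it gives $\mathrm{Floor}\ge\kappa\zeta^2$. If (1) fails, then (2) provides a frequency with $|D|<a$, so $\mathrm{Floor}>\kappa\zeta^2$. ∎

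**Corollary 3.5.** Since $5>2+\sqrt6$, we have $\Gamma=1$. The bounds $\nu\le\eta$ and $\nu'\le2\eta^2$ hold at depth 1 and are preserved by further averaging. Also $m+1\le2/\eta$ and $I^2=\mathcal O(L\Delta/\eta)$.

Take $\eta=c\varepsilon^2/(\bar\kappa\sigma^2)$ and $T=\lceil C(L\Delta+\bar\kappa\sigma^2)/(\eta\varepsilon^2)\rceil$ in Theorem 3.2. The terms containing $\chi$ contribute $\mathcal O(\varepsilon^2)$. For small $c$ and large $C$, the others total at most $\sqrt\kappa\,\zeta+\varepsilon/2$. ∎

## Appendix E. Proof of Theorem 3.6

The kernel is $h_s=\binom{s+k-1}s\eta^k\beta^s$. A Riemann sum gives, as $\eta\to0$,
$$\frac\nu\eta\to\int_0^\infty\Big(\frac{t^{k-1}e^{-t}}{(k-1)!}\Big)^2dt=n_k .$$

*Lower bounds.* Take any sequence with $a\to0$ and $\Gamma^2\nu/a$ bounded. Since $\Gamma\ge1$ and $\nu\ge\eta^{2k}$, we have $\eta\to0$. Also $\omega_a\to0$, and $k\phi\le\vartheta<\pi/2$ at $\omega_a$ by Lemma B.1. At this frequency, (5) and (3) give
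$$|D|^2=2a\sqrt y\,\rho^{-k}(1-\sin\vartheta)\le\frac{a\eta M_k}{\beta\cos(\omega_a/2)},$$
where
$$M_k=\max_{0\le\phi\le\pi/(2k)}2\sin\phi\,\cos^{k-1}\!\phi\,(1-\sin k\phi).$$
Therefore $c_k\ge n_k/M_k$. For $k=1,2$, the expression being maximized is $\frac2k\sin k\phi\,(1-\sin k\phi)$. Thus $M_k=\frac1{2k}=n_k$, and $c_k\ge1$.

For general $k$, we have $M_k\le\frac2k\max_{[0,\pi/2]}x(1-\sin x)\le\frac5{9k}$. Indeed, $\sin x\ge0.9x$ on $[0,\pi/4]$, and $x(1-\sin x)$ decreases on $[\pi/4,\pi/2]$. The sequence $kn_k$ is nondecreasing, equals $9/16$ at $k=3$, and has order $\sqrt k$. So $c_k\ge\frac95kn_k\ge\frac{81}{80}$ for $k\ge3$.

*Attainment.* Let $k\in\{1,2\}$ and $\eta=sa$, with $s=\frac32$ or $s=\frac74+\sqrt3$ respectively. Put $\omega=\eta q$. As $a\to0$,
$$D/a\to isq+(1+iq)^{-k}$$
uniformly for bounded $q$. Only bounded $q$ matter, since $|D|\ge a$ once $\sqrt y\ge2a$. The limit $q_a$ of $\omega_a/\eta$ is at most $1/s<1$. Hence $\vartheta(\omega_a)\to k\arctan q_a<\pi/2$, and the method is eventually stable.

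For these two values of $k$,
$$\big|isq+(1+iq)^{-k}\big|^2=\frac s{2k}+(2ksq^2-1)\Big(\frac s{2k}-\frac1{(1+q^2)^k}\Big).$$
Both factors increase in $q^2$. They vanish at the same point, because our $s$ solves $(1+\frac1{2ks})^k=\frac{2k}s$. The minimum is therefore $s/(2k)$. Thus $\Gamma^2\to2k/s$, while $\nu/a\to sn_k=s/(2k)$, and the product tends to 1. ∎

## Appendix F. Proofs for Byz-VR-DM21

### F.1 Proof of Corollary 4.1

With exact gradients, $v_i^t=\nabla f_i(x^t)$ for all $t$, so the method is momentum of depth 1. On the unit circle,
$$(z-\beta)D(z)=(a\eta-y)z+\eta(z-1).$$
At $y=a\eta$, this gives $|D|^2=\eta^2a/(\eta+\beta a)\le\eta^2$. Hence $\Gamma\ge a/\eta$, and the construction in the proof of Theorem 3.1 applies. ∎

### F.2 Proof of Theorem 4.2

Let $v^t$, $u^t$ and $\xi^t$ be averages over workers. Put $p^t=Lx^t$ and $M^t=v^t-p^t$. Then $\mathbb EM^0=0$, and for $t\ge1$,
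$$M^t=\beta M^{t-1}+\eta\xi^t,\qquad p^{t+1}-(1+\beta-a\eta)p^t+\beta p^{t-1}=-a\eta M^t. \tag{11}$$
The means $\pi_t=\mathbb Ep^t$ solve the homogeneous recurrence, with $\pi_0^2=2L\Delta$ and $\pi_1=(1-a)\pi_0$.

Set $\mu=\sqrt{GL\Delta/(\sigma^2T)}$, and take $T$ large enough that $\mu T>1$. The square root in the theorem equals both $L\Delta/(\mu T)$ and $\mu\sigma^2/G$.

*Case 1: $a\eta>2(1+\beta)$.* Then $a>2$, so $|\pi_1|\ge|\pi_0|$. Inductively, $|\pi_{t+1}|\ge(1+\beta)|\pi_t|-\beta|\pi_{t-1}|\ge|\pi_t|$. Hence $\mathcal E_T\ge2L\Delta$.

In the remaining cases $a\eta\le2(1+\beta)$. The characteristic roots $r_1,r_2$ then lie in the closed unit disc, and $r_1r_2=\beta$.

*Case 2: $\eta\le\mu$.* The Cayley–Hamilton theorem for the $t$-th power of the companion matrix gives
$$\pi_{2t}-(r_1^t+r_2^t)\pi_t+\beta^t\pi_0=0.$$
For $0\le t\le1/(2\mu)$ we have $\beta^t\ge\frac12$, so $\pi_t^2+\pi_{2t}^2\ge\pi_0^2/20$. Summing over these $t$ yields $\mathcal E_T\ge L\Delta/(40\mu T)$.

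*Case 3: $a\le\mu$.* We have $\pi_{t+1}=\pi_t-a\,\mathbb Eu^t$, and $\mathbb Eu^t$ is a convex combination of $\pi_0,\dots,\pi_t$. By induction, $\pi_t/\pi_0\in[1-at,1]$ for $t\le1/(2\mu)$. Hence $\mathcal E_T\ge L\Delta/(4\mu T)$.

*Case 4: $a,\eta>\mu$.* For $s\ge1$, let $-K_j$ be the coefficient of $\xi^s$ in $p^{s+j}$, so that $K_0=0$. The fundamental solution of the recurrence has modulus at most $j$ at step $j$. The forcing $a\eta^2\beta^j$ has sum $a\eta\le4$. Therefore $|K_j|\le4j$.

With $H=\eta/(1-\beta/z)$, (11) gives
$$\sum_jK_jz^{-j}=\frac{aH^2}{z-1+aH}.$$
At $z=1+\mu$ we have $H\ge\frac12$, so this sum is at least $H^2/(1+H)\ge\frac16$. Since $\mu\asymp T^{-1/2}$, the terms with $j>T/2$ contribute at most $\frac1{12}$ once $T\ge T_0$, uniformly in $a$ and $\eta$. Cauchy–Schwarz and $\sum_{j\ge1}(1+\mu)^{-2j}\le1/(2\mu)$ now give
$$\sum_{j\le T/2}K_j^2\ge\frac\mu{72}.$$
The noises are independent with variance $\sigma^2/G$. Hence $\operatorname{Var}(p^t)\ge\mu\sigma^2/(72G)$ for every $t>T/2$. For $T\ge6$, at least $T/3$ indices below $T$ qualify, so $\mathcal E_T\ge\mu\sigma^2/(216G)$.

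This proves the bound in all four cases. For $T<T_0$, the initial iterate alone gives $\mathcal E_T\ge2L\Delta/T_0$, so the complexity statement follows as $\varepsilon\to0$. ∎
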